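# Bayesian Optimization under Heavy-tailed Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the optimization of a function in a Matérn reproducing kernel Hilbert space (RKHS) on $[0,1]^d$ when each payoff is one value of a fresh random function. The random function has smoothness $\mu$, and its norm has only a finite $(1+\alpha)$-th moment, $\alpha\in(0,1)$. The learner never sees two values of the same function. We show that it can nevertheless beat the heavy-tailed regret lower bound of Chowdhury and Gopalan by a power of the horizon. The minimax exponent of the simple regret is given by their formula with $d$ replaced by
$$\Big(d-\min\{\mu,\,2+\alpha\}\,\tfrac{1-\alpha}{\alpha}\Big)_+ .$$
Smoothness of the noise thus removes dimensions, but only up to order $2+\alpha$. For non-adaptive queries the exact threshold is $1+\alpha$. For cumulative regret we prove the corresponding lower bound and attain it when $\mu\le2$ or $\alpha\le 2/(d+2)$. In the remaining cases our bounds differ by at most $1-\alpha$ in the effective dimension.

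## 1 Introduction

Bayesian optimization (BO) seeks the maximum of an unknown smooth function from noisy evaluations. Chowdhury and Gopalan [5] initiated its regret analysis for payoffs with only a bounded $(1+\alpha)$-th moment. For the Matérn kernel of smoothness $\nu$, they showed that the cumulative regret over $T$ rounds must be
$$\Omega\Big(T^{\frac{\nu+d\alpha}{\nu(1+\alpha)+d\alpha}}\Big).$$
For $\alpha<1$ this exceeds both the sub-Gaussian rate $T^{\frac{\nu+d}{2\nu+d}}$ and the two-armed heavy-tailed rate $T^{\frac1{1+\alpha}}$.

Their two real data sets have structure that this theory does not use. A payoff is one entry of a snapshot of many stock prices or light sensors, and the kernel is estimated from the covariance of the snapshots. The kernel therefore describes the fluctuations as well as the mean. This suggests a question: *what do heavy tails cost when the noise, too, is smooth in space?*

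With one query per snapshot, spatial correlation is never observed. For bounded payoffs and the Matérn kernel it does not improve the rate [9, 20]. We show that it does when the variance is infinite. Our contributions are as follows.

- We give a non-adaptive algorithm that estimates large payoffs at coarse resolution and small payoffs at fine resolution. It exploits noise smoothness up to order $1+\alpha$, which is optimal among non-adaptive algorithms.
- We prove that no algorithm can exploit noise smoothness beyond order $2+\alpha$. The construction hides a localized bump behind random affine functions.
- We give an adaptive algorithm that reaches order $2+\alpha$, and so determine the simple regret exponent for all parameters. For cumulative regret it reaches order $2$. If noise and mean have the same smoothness $\nu\le2$, the minimax cumulative regret is $\tilde\Theta\big(T^{\frac1{1+\alpha}}+T^{\frac{\nu+d}{2\nu+d}}\big)$. This additive formula is false for $\nu>2+\alpha$ and large $d$.

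**Related work.** Truncation was used for heavy-tailed bandits by Bubeck et al. [4], and in feature space by Shao et al. [15] and in [5]. Tajdini et al. [16] improved the Matérn upper bound to $\tilde O(T^{1-\frac{\alpha}{1+\alpha}\frac{2\nu}{2\nu+d}})$. Maran and Szepesvári [12] show that localization prevents a uniform bias from being amplified. No analysis based only on pointwise moments can pass the lower bound of [5], whereas all our upper bounds do.

For linear bandits, our observation model is known as parameter noise [11, Ch. 29], and Ezer et al. [7] study it with bounded rewards. Adversarial kernel bandits [9, 20] assume a bounded RKHS norm in every round. Heavy-tailed Lipschitz constants appear in convex optimization with two-point feedback [10].

We borrow several ideas. Our estimator resembles multilevel Monte Carlo [8], and elimination with local polynomials appears in [18]. Our partition lemma adapts the approximation of convex bodies [3, 6] through Minty's parametrization [13], with a refinement in the spirit of Macbeath regions [1]. The lower bound combines the bump argument of [5, 14] with the link between random affine functions and the Radon transform [2].

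## 2 Problem formulation

Let $\mathcal X=[0,1]^d$. An environment is the law of a random function $F:\mathcal X\to\mathbb R$ with mean $f=\mathbb EF$. Let $F_1,F_2,\dots$ be independent copies of $F$. In round $t$ the learner picks $x_t$, using past observations and its own randomness, and sees only $y_t=F_t(x_t)$. After $T$ rounds it recommends a point $\hat x$. Its cumulative and simple regret are
$$R_T=\sum_{t=1}^T\big(\max f-f(x_t)\big),\qquad \mathrm{SR}_T=\max f-f(\hat x).$$
An algorithm is *non-adaptive* if its queries do not depend on the payoffs.

**Regularity assumptions:** Let $\|\cdot\|_s$ be the RKHS norm on $\mathcal X$ of the Matérn kernel with smoothness $s$, a fixed length scale and $k(x,x)=1$. For known $0<\mu\le\nu$, $\alpha\in(0,1)$ and $B,v>0$, we assume
$$\|f\|_\nu\le B,\qquad \mathbb E\|F\|_\mu^{1+\alpha}\le v. \tag{1}$$
Since $|F(x)|\le\|F\|_\mu$, the conditional moment bound of [5] holds with the same $v$.

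**Rates:** For $r\ge0$ define
$$d_r=\Big(d-r\,\frac{1-\alpha}{\alpha}\Big)_+,\qquad \beta(r)=\frac{\nu\alpha}{\nu(1+\alpha)+d_r\,\alpha}.$$
The lower bound of [5] is $T^{1-\beta(0)}$, and $\beta(r)>\beta(0)$ for every $r>0$.

We write $p=1+\alpha$, $L=\ln T$ and $a\wedge b=\min\{a,b\}$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $d$, the length scale and the parameters in (1). The notation $\tilde O$ hides powers of $L$. If $\mu$ or $\nu$ is an integer, it hides an arbitrarily small power of $T$ instead.

## 3 Warm-up: truncation in layers

Both of our algorithms have a parameter $r\le\mu$. The map $x\mapsto(\sin^2\pi x_i)_{i\le d}$ takes $\mathbb R^d$ onto $\mathcal X$, so they may treat $F$ as a $1$-periodic function on $\mathbb R^d$. After rescaling the payoffs (Appendix A), we have the Hölder bounds
$$\|f\|_{C^\nu}\le1,\qquad \mathbb E\|F\|_{C^r}^{p}\le1. \tag{2}$$
Fix a grid $A_0\subset[0,1)^d$ of $T^{O(1)}$ points, fine enough to contain a $1/T$-optimal point.

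We truncate smoothly, using the pseudo-Huber function and its derivatives:
$$\Phi(y)=\sqrt{1+y^2}-1,\qquad\psi=\Phi',\qquad\kappa=\Phi''.$$
For a scalar function $\varphi$, put $\varphi_b(y)=b\,\varphi(y/b)$. Then $\psi_b$ truncates at level $b$. Define also
$$\rho(y)=y-\psi(y),\qquad\lambda=\psi_2-\psi,\qquad\omega=\Phi-\Phi_2 .$$
Thus $\rho_b$ is the part lost by truncation, and $\lambda_b=\psi_{2b}-\psi_b$ is the layer of the payoff between levels $b$ and $2b$. The functions $\omega_b=\Phi_b-\Phi_{2b}$ serve to estimate
$$G_b(x)=\mathbb E\,\Phi_b(F(x)),$$
which is needed only in Section 5.

**Layered estimation:** A high layer has large variance, but its mean varies little in space, so it needs few distinct query points. Given a tolerance $\tau$, set
$$w_b=(\tau b^\alpha)^{1/r},\qquad n_b=\lceil L\,b^{1-\alpha}\tau^{-2}\rceil .$$
The *levels* are the powers of two $b$ with $\tau^{1/\nu}\le w_b\le1$. The smallest and largest are $b_-\ge1$ and $b_+$.

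> **Algorithm 1: Layered estimation**
>
> **Input:** $A\subseteq A_0$, a tolerance $\tau$, and for each level a partition of $A$ into cells.
>
> 1. For each level $b$ and each of its cells, choose $O(1)$ interpolation nodes in the cell (Lemma 3). Query each node $n_b$ times.
> 2. On each cell, interpolate the empirical means of $\psi_b(y),\lambda_b(y),\omega_b(y)$. Call the resulting functions on $A$ $\hat\psi_b,\hat\lambda_b,\hat\omega_b$.
> 3. Return $\hat f=\hat\psi_{b_-}+\sum_b\hat\lambda_b$ and, for all powers of two $b\ge b_-$, $\hat G_b=\sum_{b\le b'\le b_+}\hat\omega_{b'}$.

**Theorem 1 (Regret bound with fixed cells).** *Let $r=\mu\wedge(1+\alpha)$. Run Algorithm 1 on $A_0$, using cubes of diameter $w_b$ as the cells of level $b$, and $\tau=L^CT^{-\beta(r)}$ for a large constant $C$. Recommend a maximizer of $\hat f$. This non-adaptive algorithm makes at most $T$ queries and, under (1), satisfies*
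$$\mathbb E\,\mathrm{SR}_T=\tilde O\big(T^{-\beta(\mu\wedge(1+\alpha))}\big).$$

The proof is in Appendix B.

***Remark 1.*** Level $b$ costs about $w_b^{-d}n_b\approx L\tau^{-p/\alpha}w_b^{-(d-r(1-\alpha)/\alpha)}$ queries. The finest level dominates when $d_r>0$, and the coarsest otherwise. This is the origin of $d_r$.

## 4 Regret lower bound

**Theorem 2 (Lower bounds).** *For every algorithm and every $T$, with suprema over the environments satisfying (1),*
$$\sup\mathbb E\,\mathrm{SR}_T\gtrsim T^{-\beta(\mu\wedge(2+\alpha))},\qquad \sup\mathbb ER_T\gtrsim T^{1-\beta(\mu\wedge(2+\alpha))}.$$
*For every non-adaptive algorithm, $\sup\mathbb E\,\mathrm{SR}_T\gtrsim T^{-\beta(\mu\wedge(1+\alpha))}$.*

The mean is a bump of width $w$ at an unknown place. The direct way to hide it is to put a magnified copy inside the rare large snapshots, at a cost of $w^{-\mu}$ in norm.

For large $\mu$ there is a cheaper way. We put the bump in ordinary snapshots, and cancel its visible effect on every one-point distribution by perturbing a law on affine functions. The perturbation is found by Radon inversion and uses slopes of order $1/w$, at a cost of $w^{-(1+\alpha)}$ in moment. Against an adaptive learner, such functions must be present at every candidate location, which costs one more factor $1/w$. Appendix C gives the proof.

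***Remark 2.*** Theorem 1 is therefore optimal among non-adaptive algorithms. Under sub-Gaussian noise, such algorithms already attain the optimal simple regret [17]. Here they fail to do so whenever $\mu>1+\alpha$ and $d_{1+\alpha}>0$, as the next section shows.

## 5 An optimal algorithm with learned cells

Fixed cubes fail because a truncated snapshot is rough wherever the snapshot crosses zero steeply. The learner has to find the places where this happens often, without seeing any slope. Convexity of $\Phi$ helps, since a steep crossing adds positive curvature to $\Phi(F)$. For $r>2$ we must first remove the curvature that comes from gentle crossings.

**A nearly convex statistic:** Fix a smooth even probability density $S$ supported in the unit ball. Write $\kappa(y)=\int_0^\infty\hat\kappa(\xi)\cos(\xi y)\,d\xi$. If $r\le2$, let $\Gamma_wF=0$. If $r>2$, let
$$\Gamma_wF(x)=\int_w^\infty\frac{\hat\kappa(\xi)}{\xi^2}\int S(z)\Big[1-\cos\Big(\xi F\big(x+\tfrac w\xi z\big)\Big)\Big]dz\,d\xi .$$
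Each frequency $\xi$ of the payoff is smoothed over its own spatial scale $w/\xi$. The integrand involves one value of $F$ at a time, so the mean of $\Gamma_wF$ can be estimated from one-point feedback.

**Lemma 1 (Curvature controls roughness).** *Let $0<r\le2+\alpha$ and $0<w\le1$. Let $F$ be a fixed periodic function, and put $M=\|F\|_{C^r}$ and $\Lambda=M^pw^{r-2}\ln(2/w)$. There is a periodic $C^2$ function $Q$ with the following properties.*

*(a) $|\Phi(F)-\Gamma_wF-Q|\lesssim\Lambda w^2$.*

*(b) $\nabla^2Q\succeq-C\Lambda I$ and $|\nabla Q|\lesssim\Lambda$.*

*(c) For every $\varphi\in\{\rho,\lambda,\omega\}$ and every $x$, there is a polynomial $P$ of degree at most three such that, for all $|x'-x|\le w$,*
$$|\varphi(F(x'))-P(x')|\le C\big(\nabla Q(x')-\nabla Q(x)\big)\cdot(x'-x)+C'\Lambda w^2 .$$

**Choosing the cells:** The learner knows the mean of $Q$ only approximately, and only on a finite set. The next lemma shows that this is enough to find cells on which the right side of (c) has mean much smaller than the current uncertainty.

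**Lemma 2 (Partition).** *Let $A\subset[0,1]^d$ be finite, $q:A\to\mathbb R$, $\delta>0$ and $\eta\in(0,1]$. Suppose that for every $x\in A$ the set*
$$\partial(x)=\big\{s:\ |s|\le1,\ \ q(x')\ge q(x)+s\cdot(x'-x)-|x'-x|^2-\delta\ \ \forall x'\in A\big\}$$
*is nonempty. From $(A,q,\delta,\eta)$ one can construct a partition of $A$ into $O\big(\eta^{-d}(1+\delta^{-d/2})\big)$ cells such that, for all $x,x'$ in a common cell,*
$$|x-x'|^2\le\eta\delta,\qquad|(s-s')\cdot(x-x')|\le\eta\delta\quad\text{for all }s\in\partial(x),\ s'\in\partial(x').$$

Let $S_h$ denote the periodization of $h^{-d}S(\cdot/h)$.

> **Algorithm 2: Elimination with learned cells**
>
> Set $A=A_0$ and $\hat G_b=0$ for all $b$. For $\epsilon=\frac12,\frac14,\dots$, run the following phase with $\tau=\epsilon/L^4$.
>
> 1. If $r\le2$, set $\hat\Gamma_b=0$. Otherwise, for each level $b$, query $\lceil w_b^{-d}\rceil n_b$ independent uniform points $X\in[0,1)^d$. Let $\hat\Gamma_b(x)$ be the average, over the pairs $(X,y)$, of
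> $$Z(x)=b\int_{w_b}^\infty\frac{\hat\kappa(\xi)}{\xi^2}\,S_{w_b/\xi}(X-x)\,\big[1-\cos(\xi y/b)\big]\,d\xi .$$
> 2. For each level $b$, put $\Lambda_b=L^2\tau/w_b^2$ and partition $A$ by Lemma 2, with
> $$q=(\hat G_b-\hat\Gamma_b)/\Lambda_b,\qquad\delta=8L^2w_b^2,\qquad\eta=1/(8L^2).$$
> If some $\partial(x)$ is empty, play arbitrarily from then on.
> 3. Run Algorithm 1 with these partitions to obtain $\hat f$ and new functions $\hat G_b$.
> 4. Replace $A$ by $\{x\in A:\hat f(x)\ge\max_A\hat f-2\epsilon\}$.
>
> After $T$ queries, stop and recommend any point of $A$.

**Theorem 3 (Regret bounds with learned cells).** *Under (1), Algorithm 2 with $r=\mu\wedge(2+\alpha)$ satisfies*
$$\mathbb E\,\mathrm{SR}_T=\tilde O\big(T^{-\beta(\mu\wedge(2+\alpha))}\big).$$
*With $r=\mu\wedge2$, it satisfies*
$$\mathbb ER_T=\tilde O\big(T^{1-\beta(\mu\wedge2)}\big).$$

Appendix D proves the two lemmas and the theorem.

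***Remark 3.*** The simple regret bound matches Theorem 2 for all parameters. The cumulative bound matches it when $\mu\le2$, and also when $\alpha\le2/(d+2)$, since then $d_2=0$. Otherwise a gap remains, of size at most $d_2-d_{2+\alpha}\le1-\alpha$ in the effective dimension. The obstacle is Step 1, which for $r>2$ queries points that have already been eliminated.

***Remark 4.*** The upper bounds use only (2). Up to an arbitrarily small power of $T$, they therefore cover $F=f+\sigma W$, where $W$ is a centered Gaussian process with Matérn-$\mu$ covariance and $\sigma$ is an independent scalar with $\mathbb E|\sigma|^{p}\lesssim1$. Indeed, $\|W\|_{C^s}$ has all moments for $s<\mu$. Student-$t$ processes with more than $p$ degrees of freedom are of this form.

## 6 Comparison of rates

Suppose that one kernel describes both mean and noise, so that $\mu=\nu$. Then
$$\beta(\nu)=\frac{\alpha}{1+\alpha}\wedge\frac{\nu}{2\nu+d},$$
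and the minimax simple regret has three regimes.

1. If $d_{\nu\wedge(2+\alpha)}=0$, the exponent is that of a two-armed heavy-tailed bandit.
2. Otherwise, if $\nu\le2+\alpha$, it is that of sub-Gaussian BO.
3. In all remaining cases it is strictly worse than both.

The table gives the exponent $a$ in the number $\epsilon^{-a}$ of queries needed for accuracy $\epsilon$, when $d=8$ and $\alpha=1/4$. The two-armed value is $5$.

| | $\nu=1/2$ | $\nu=3/2$ | $\nu=5/2$ |
|---|---|---|---|
| Pointwise moments, upper bound of [16] | 45 | 18.33 | 13 |
| Pointwise moments, lower bound rate of [5] | 21 | 10.33 | 8.2 |
| Model (1), non-adaptive (exact) | 18 | 7.83 | 6.7 |
| **Model (1), adaptive (exact)** | **18** | **7.33** | **5.5** |
| Sub-Gaussian noise | 18 | 7.33 | 5.2 |

**Conclusion:** Spatial smoothness of infinite-variance noise lowers the effective dimension of BO, even with one query per snapshot. For simple regret, the benefit stops at order $1+\alpha$ without adaptivity and at order $2+\alpha$ with it. The cumulative regret exponent for $\mu>2$ and $\alpha>2/(d+2)$ remains open. Our algorithms carry large logarithmic factors, and we have not tested them numerically.

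# Appendix

## A Preliminaries

The Matérn RKHS of smoothness $s$ is the restriction to $\mathcal X$ of the Sobolev space $H^{s+d/2}(\mathbb R^d)$, with equivalent norms [19, Ch. 10]. Hence, for a fixed $g\in C_c^\infty$ and $w\le1$,
$$\|x\mapsto a+u\cdot x\|_s\lesssim|a|+|u|,\qquad\|g((\cdot-z)/w)\|_s\lesssim w^{-s}. \tag{3}$$

For non-integer $s$, Sobolev embedding gives $\|\cdot\|_{C^s}\lesssim\|\cdot\|_s$. Composition with a fixed smooth map is bounded on Hölder spaces. So (1) implies (2), after the payoffs are divided by a known constant.

If $\mu$ or $\nu$ is an integer, we first decrease both slightly. This changes the exponents by an arbitrarily small amount. In the upper bounds we may also assume that $T$ exceeds a constant.

Every derivative of $\kappa(y)=(1+y^2)^{-3/2}$ is $O(\kappa)$. In particular, $\hat\kappa$ is bounded and decays faster than any power. Each $\varphi\in\{\Phi,\rho,\lambda,\omega\}$ has $\varphi(0)=\varphi'(0)=0$, and
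$$|\varphi^{(j)}|\lesssim\kappa\ \ (j=2,3,4),\qquad|\varphi'(y)|\lesssim1\wedge|y|\le|y|^\alpha,\qquad|\varphi(y)|\lesssim|y|^p. \tag{4}$$
Each $\varphi\in\{\psi,\lambda,\omega\}$ satisfies $|\varphi(y)|\lesssim1\wedge|y|$. For these, (2) gives
$$|\varphi_b|\lesssim b,\qquad\mathbb E\,\varphi_b(F(x))^2\lesssim b^{1-\alpha}. \tag{5}$$

Let $\mathcal P$ be the space of polynomials of degree at most $\max\{3,\lfloor\nu\rfloor\}$. For a finite set $U$, define the seminorm
$$\operatorname{err}_U(g)=\min_{P\in\mathcal P}\max_U|g-P| .$$

**Lemma 3 (Interpolation).** *Every finite set $U$ contains $m\le\dim\mathcal P$ nodes with the following property. If values within $\gamma$ of a function $g$ are given at the nodes, their interpolant in $\mathcal P|_U$ is within $(m+1)\operatorname{err}_U(g)+m\gamma$ of $g$ on $U$.*

**Proof.** Take a basis $P_1,\dots,P_m$ of $\mathcal P|_U$, and nodes $x_i\in U$ maximizing $|\det(P_j(x_i))|$ (Fekete points). By Cramer's rule, the Lagrange functions are bounded by $1$ on $U$. Interpolation therefore has norm at most $m$, and it reproduces $\mathcal P|_U$. ∎

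## B Analysis of layered estimation

**Lemma 4.** *Let $1/T\le\tau\le1/L$. Suppose that each level $b$ has at most $L^{O(1)}w_b^{-d}$ cells, of diameter at most $w_b$, and that each of these cells $U$ satisfies*
$$\operatorname{err}_U\big(\mathbb E\varphi_b(F)\big)\lesssim L^2\tau\quad\text{for }\varphi\in\{\rho,\lambda,\omega\}. \tag{6}$$
*Then Algorithm 1 makes at most $L^{O(1)}\tau^{-1/\beta(r)}$ queries. With probability at least $1-T^{-2}$, the errors $|\hat f-f|$ and $|\hat G_b-G_b|$ are $O(L^3\tau)$ on $A$, for all powers of two $b\ge b_-$.*

**Proof.** There are $O(L)$ levels, and for large $T$ there is at least one. Substituting $b=(w_b^r/\tau)^{1/\alpha}$ and using $\tau^{1/\nu}\le w_b\le1$ gives
$$w_b^{-d}n_b\lesssim L\,\tau^{-p/\alpha}\,w_b^{-(d-r(1-\alpha)/\alpha)}\le L\,\tau^{-p/\alpha-d_r/\nu}=L\,\tau^{-1/\beta(r)}. \tag{7}$$
This bounds the number of queries.

Apply Bernstein's inequality with (5), and take a union bound over the $T^{O(1)}$ empirical means. With probability at least $1-T^{-2}$, each has error
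$$O\Big(\sqrt{Lb^{1-\alpha}/n_b}+Lb/n_b\Big)=O(\tau+b^\alpha\tau^2)=O(\tau).$$
By (6) and Lemma 3, $\hat\lambda_b$ and $\hat\omega_b$ are then within $O(L^2\tau)$ of $\mathbb E\lambda_b(F)$ and $\mathbb E\omega_b(F)$.

The same holds for $\hat\psi_{b_-}$. Indeed, $\mathbb E\psi_{b_-}(F)=f-\mathbb E\rho_{b_-}(F)$, and Taylor's theorem gives $\operatorname{err}_U(f)\lesssim w_{b_-}^\nu\lesssim\tau$ on the cells of that level.

Finally, telescoping gives, for each level $b$,
$$f=\mathbb E\psi_{b_-}(F)+\sum_{b'}\mathbb E\lambda_{b'}(F)+\mathbb E\rho_{2b_+}(F),\qquad G_b=\sum_{b\le b'\le b_+}\mathbb E\omega_{b'}(F)+G_{2b_+}.$$
For $b\ge2b_+$, (2) and (4) give $|\mathbb E\rho_b(F)|+G_b\lesssim b^{-\alpha}<\tau$. Summing the $O(L)$ errors proves the lemma. ∎

**Proof of Theorem 1.** Here $r\le p$. Fix $F$ with $M=\|F\|_{C^r}$ and a point $x$, and put $a=F(x)$. By (4), $\varphi'$ is bounded and Lipschitz, hence $\alpha$-Hölder. So, for $|x'-x|\le w\le1$,
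$$\varphi(F(x'))=\varphi(a)+\varphi'(a)\big(F(x')-a\big)+O\big(|F(x')-a|^p\big).$$
The remainder is $O(M^pw^{p(1\wedge r)})=O(M^pw^r)$. Also $|\varphi'(a)|\lesssim M^\alpha$, and on this ball $F$ is within $O(Mw^r)$ of an affine function. Hence $\operatorname{err}_U(\varphi(F))\lesssim M^pw^r$ for every $U$ of diameter at most $w$.

Apply this to $F/b$, multiply by $b$ and take expectations. We obtain
$$\operatorname{err}_U(\mathbb E\varphi_b(F))\lesssim b^{-\alpha}w_b^r=\tau .$$
Lemma 4 now bounds the number of queries by $T$, if $C$ is large enough, and the expected simple regret by $O(L^3\tau+1/T)$. ∎

## C Regret lower bound: proof of Theorem 2

### C.1 Construction of the mean functions

In this appendix we work on $\mathcal X$ itself. Fix a smooth $g:\mathbb R^d\to[0,1]$ with $g(0)=1$, supported in $(-\frac12,\frac12)^d$.

Let $1/w\ge4$ be an integer. Split $\mathcal X$ into $N=w^{-d}$ cubes $C_z$ of side $w$, indexed by their centers, and put $g_z=g((\cdot-z)/w)$. The index $0$ denotes a null environment, with $g_0=0$.

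Let $0<\Delta\le w^\nu$ and $r\le\mu$. Let $b\ge1$ be the largest power of two with $b^\alpha\le w^r/\Delta$.

### C.2 Construction of the random fields

**Lemma 5.** *Let $\mathcal Z$ be a set of centers. Suppose that (i) $r=\mu$, or (ii) $r=2+\alpha$, or (iii) $r=1+\alpha$ and $|\mathcal Z|=2$. Then there are environments $P_z$, $z\in\mathcal Z\cup\{0\}$, that satisfy (1) and have means $c_1\Delta g_z$ with $c_1\gtrsim1$. Their payoff laws $P_{z,x}$ at each point $x$ satisfy*
$$\mathrm{KL}(P_{0,x}\|P_{z,x})\lesssim\Delta^2b^{\alpha-1}\,\mathbf 1\{x\in C_z\}.$$

**Proof.** By (3), $\|\Delta g_z\|_\nu\lesssim1$. It is enough to obtain (1) up to constants, because multiplying $F$ by a small constant does not change divergences. Let $Y$ be a standard normal variable.

*Case (i).* Let $F=bY+b^p\Delta g_z$ with probability $b^{-p}$, and $F=0$ otherwise. The mean is $\Delta g_z$. By (3),
$$\mathbb E\|F\|_\mu^p\lesssim1+(b^\alpha\Delta w^{-\mu})^p\lesssim1 .$$
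The divergence at $x$ is $\frac12b^{-p}(b^\alpha\Delta g_z(x))^2$, as required.

*Cases (ii) and (iii).* We let $P_z$ be the normalization of the measure
$$\mathsf G_z+\mathsf C+(\mathsf R-\mathsf N_z). \tag{8}$$
Here $\mathsf G_z$ is the law of the function $Y+\Delta g_z$. The measure $\mathsf C$ lives on constant functions and has density $b^{-p-1}(1+|y|/b)^{-4}$. Both have mass $O(1)$, and both give $\|F\|_\mu^p$ an integral of $O(1)$. The measures $\mathsf N_z$ and $\mathsf R$ live on affine functions and are constructed next, with $\mathsf N_0=0$.

*The signed measure $\mathsf N_z$.* Let $\chi$ be smooth and even, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put $\chi_1=1-\chi$, and $\chi_c(\xi)=\chi(\xi/2)-\chi(\xi)$ for $c=2,4,\dots,b$. Then
$$\sum_c\chi_c(c\xi)=1-\chi(b\xi).$$
Define $\sigma_c$ on $\mathbb R\times\mathbb R^d$ through its Fourier transform:
$$\hat\sigma_c(\xi,\zeta)=\int e^{i(\xi a+\zeta\cdot u)}\sigma_c(a,u)\,da\,du=\chi_c(\xi)\,e^{-\xi^2/(2c^2)}\Big(e^{i\xi(\Delta/c)\,g(\zeta/\xi)}-1\Big).$$
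The right side is smooth and Hermitian. It is supported in $\{|\xi|\ge1,\ |\zeta|_\infty\le|\xi|/2\}$. For $c\ge2$ it also vanishes when $|\xi|>4$, and for $c=1$ it has Gaussian decay. Each of its Schwartz seminorms is therefore $O(\Delta/c)$. So $\sigma_c$ is real, and
$$|\sigma_c(a,u)|\lesssim(\Delta/c)\,(1+|a|)^{-4}(1+|u|)^{-d-7}. \tag{9}$$
Since $\hat\sigma_c$ vanishes near the origin, $\sigma_c$ has zero integral and zero first moments.

Push $\sigma_c$ forward by the map that sends $(a,u)$ to the function $x\mapsto c\,(a+u\cdot(x-z)/w)$. Let $\mathsf N_z$ be the sum of these measures over $c$. It has zero mass and zero mean. Its marginal at $x$ has Fourier transform
$$\sum_c\hat\sigma_c\Big(c\xi,\ c\xi\,\frac{x-z}{w}\Big)=\big(1-\chi(b\xi)\big)\,e^{-\xi^2/2}\big(e^{i\xi\Delta g_z(x)}-1\big). \tag{10}$$

*The measure $\mathsf R$.* We need a measure that is invariant under $F\mapsto-F$, dominates $|\mathsf N_z|$ for all $z\in\mathcal Z$, and has mass and $p$-th moment $O(1)$.

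In case (iii), add the two measures $|\mathsf N_z|$ and their reflections. By (3) and (9), the mass is $O(\Delta)$. The moment is at most a constant times
$$\sum_c(\Delta/c)(c/w)^p\lesssim\Delta b^\alpha w^{-1-\alpha}\le1 .$$

In case (ii), write the functions of index $c$ as $c\,(a'+u\cdot x/w)$, where $a'=a-u\cdot z/w$. We have $1+w|a'|\lesssim(1+|a|)(1+|u|)$. By (9), their density in the coordinates $(a',u)$ is bounded in absolute value, for every $z$, by
$$C(\Delta/c)\,(1+w|a'|)^{-4}(1+|u|)^{-d-3}.$$
Let $\mathsf R$ be the sum over $c$ of the measures with these densities. The $c$-th has mass $O(\Delta/(cw))$, so the total mass is $O(1)$. The functions have norm $O\big((c/w)(w|a'|+|u|)\big)$. The moment is therefore at most a constant times
$$\sum_c\frac{\Delta}{cw}\Big(\frac cw\Big)^p\lesssim\Delta b^\alpha w^{-2-\alpha}\le1 .$$

*Verification.* The measure (8) is positive, and its $p$-th moment is $O(1)$. Its mass does not depend on $z$ and lies between $1$ and a constant. Its first moment is $\Delta g_z$.

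By (10), the marginal densities of (8) at $x$, for the indices $z$ and $0$, differ by a function with Fourier transform
$$\chi(b\xi)\,e^{-\xi^2/2}\big(e^{i\xi\Delta g_z(x)}-1\big).$$
This vanishes when $x\notin C_z$. As a function of $b\xi$, it is supported in $[-2,2]$ and all its derivatives are $O(\Delta/b)$. The densities therefore differ by $O\big(\Delta b^{-2}(1+|y|/b)^{-4}\big)$.

Both densities dominate that of $\mathsf C$. Bounding the KL divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(P_{0,x}\|P_{z,x})\lesssim\int\Delta^2b^{-4}\,b^{p+1}(1+|y|/b)^{-4}\,dy\lesssim\Delta^2b^{\alpha-1}.\qquad∎$$

### C.3 Analysis of the regret

Let $\Delta=c_0T^{-\beta(r)}$ for a small constant $c_0$. Take $1/w=\lfloor\Delta^{-1/\nu}\rfloor$ if $d_r>0$, and $w=1/4$ otherwise. Let $D$ be the bound on the divergence in Lemma 5. Since $b^\alpha\gtrsim w^r/\Delta$,
$$\frac{DT}{N}\lesssim T\Delta^{p/\alpha}\,w^{d-r(1-\alpha)/\alpha}\lesssim T\Delta^{1/\beta(r)}=c_0^{1/\beta(r)} .$$
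Choose $c_0$ so that $DT/N\le1/16$.

Let $\mathbb P_z$ be the law of the interaction under $P_z$, and let $T_z$ count the queries in $C_z$. The chain rule and Pinsker's inequality give
$$\mathbb P_z(\hat x\in C_z)\le\mathbb P_0(\hat x\in C_z)+\sqrt{D\,\mathbb E_0T_z/2}. \tag{11}$$

For a general algorithm, take $r=\mu\wedge(2+\alpha)$ and let $\mathcal Z$ contain all centers. By Jensen's inequality, the average of (11) over $z$ is at most $1/N+\sqrt{DT/(2N)}\le1/2$. Some $z$ therefore has $\mathbb E_z\mathrm{SR}_T\gtrsim\Delta$. The cumulative bound follows, because recommending a uniformly chosen past query gives $\mathbb E\,\mathrm{SR}_T=\mathbb ER_T/T$.

For a non-adaptive algorithm, take $r=\mu\wedge(1+\alpha)$. The numbers $\mathbb ET_z$ do not depend on the environment. We can thus choose two centers with $\mathbb ET_z\le2T/N$ before applying Lemma 5 to them. For one of the two, (11) is at most $\frac12+\frac14$. Again $\mathbb E_z\mathrm{SR}_T\gtrsim\Delta$. ∎

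## D Analysis of elimination with learned cells

### D.1 Proof of Lemma 1

Write $\partial_z=z\cdot\nabla$. We will use the identity
$$\big(\nabla Q(x+z)-\nabla Q(x)\big)\cdot z=\int_0^1\partial_z^2Q(x+tz)\,dt. \tag{12}$$
The gradient bound in (b) follows from the Hessian bound and periodicity, since for each coordinate vector $e_i$,
$$Q(x)=Q(x\pm e_i)\ge Q(x)\pm\partial_{e_i}Q(x)-C\Lambda .$$

**The case $r\le2$.** Let $\tilde F(x)=\int S(z)F(x+wz)\,dz$ and $Q=\Phi(\tilde F)$. Since $S$ is smooth and even,
$$|\tilde F|\le M,\qquad|\tilde F-F|\lesssim Mw^r,\qquad|\nabla^2\tilde F|\lesssim Mw^{r-2}.$$
By (4), every $\varphi\in\{\Phi,\rho,\lambda,\omega\}$ then satisfies
$$|\varphi(F)-\varphi(\tilde F)|\lesssim M^pw^r,\qquad\partial_z^2\varphi(\tilde F)=\varphi''(\tilde F)(\partial_z\tilde F)^2+O(\Lambda|z|^2).$$
Taking $\varphi=\Phi$ proves (a) and (b).

Since $|\varphi''|\lesssim\kappa$, we also have $|\partial_z^2\varphi(\tilde F)|\le C\partial_z^2Q+C'\Lambda|z|^2$. By (12), part (c) holds with $P$ the affine Taylor polynomial of $\varphi(\tilde F)$ at $x$.

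**The case $r>2$: parts (a) and (b).** Let $\theta=r-2\in(0,\alpha]$ and $Q=\Phi(F)-\Gamma_wF$, so that (a) is trivial. Put $\hat S(t)=\int S(z)\cos(t\cdot z)\,dz$. We claim that, for every unit vector $e$,
$$\partial_e^2Q=\kappa(F)\,(\partial_eF)^2\,\big(1-\hat S(w\nabla F)\big)+O(\Lambda). \tag{13}$$
Since $\hat S\le1$, this implies (b).

Fix $x$, and let $a,u,H$ be the value, gradient and Hessian of $F$ at $x$. Write $h=w/\xi\le1$. Moving both derivatives onto $S$, and using $\xi^{-2}h^{-2}=w^{-2}$, gives
$$\partial_e^2\Gamma_wF(x)=\int_w^\infty\hat\kappa(\xi)\,I(\xi)\,d\xi,\qquad I(\xi)=-\frac1{w^2}\int\partial_e^2S(z)\cos\big(\xi F(x+hz)\big)\,dz .$$
For $|z|\le1$ we have $\xi F(x+hz)=\xi a+wu\cdot z+\xi E$, where
$$E=\tfrac12h^2z^\top Hz+O(Mh^r),\qquad|\xi E|\lesssim Mwh\le Mw .$$
The mean value theorem, together with $1\wedge Mw\le(Mw)^\alpha$, yields
$$\cos\big(\xi F(x+hz)\big)=\cos(\xi a+wu\cdot z)-\xi E\sin(\xi a)+O\big(Mwh\,(Mw)^\alpha\big).$$
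Insert this into $I(\xi)$. Integrate by parts twice in the first term and in the quadratic part of $E$. Since $S$ is even,
$$I(\xi)=(u\cdot e)^2\,\hat S(wu)\cos(\xi a)+\frac{\sin(\xi a)}{\xi}\big(e^\top He+O(Mh^\theta)\big)+O\Big(\frac{M^pw^\alpha}{\xi}\Big).$$

Because $|\sin(\xi a)|\le(\xi M)^\alpha$, the two error terms sum to
$$O\big(M^pw^\theta\xi^{\alpha-\theta-1}+M^pw^\alpha\xi^{-1}\big).$$
Their integral against $|\hat\kappa|$ over $[w,\infty)$ is $O(\Lambda)$, since $\theta\le\alpha$.

Both main terms may be integrated over $(0,\infty)$ instead of $[w,\infty)$, at a cost of $O(M^pw^\alpha)$. For the first, use $|\hat S(t)|\lesssim|t|^{\alpha-1}$, which gives $w|u|^2|\hat S(wu)|\lesssim w^\alpha|u|^p$. For the second, use $\int_0^wM^p\xi^{\alpha-1}d\xi\lesssim M^pw^\alpha$.

Since $\psi(a)=\int_0^\infty\hat\kappa(\xi)\,\xi^{-1}\sin(\xi a)\,d\xi$, we conclude that
$$\partial_e^2\Gamma_wF(x)=\kappa(a)(u\cdot e)^2\,\hat S(wu)+\psi(a)\,e^\top He+O(\Lambda).$$
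Subtracting this from $\partial_e^2\Phi(F)(x)=\kappa(a)(u\cdot e)^2+\psi(a)\,e^\top He$ proves (13).

**The case $r>2$: part (c).** For $|z|\le w$, define
$$J(z)=\int_0^1\Big[\kappa(F)\,(\partial_zF)^2\,\big(1\wedge w^2|\nabla F|^2\big)\Big](x+tz)\,dt .$$
Because $S$ is a probability density, $1-\hat S(t)\gtrsim1\wedge|t|^2$. By (12) and (13), it suffices to find a polynomial $P$ of degree at most three with
$$|\varphi(F(x+z))-P(x+z)|\lesssim J(z)+M^pw^r\qquad(|z|\le w).$$
Let $\mathcal B$ be the ball of radius $w$ around $x$. There are three cases.

*1. $w|\nabla F|\ge1$ throughout $\mathcal B$.* Then $Mw\gtrsim1$, so $Mw^2\lesssim M^pw^r$. By (4), the affine Taylor polynomial of $\varphi(F)$ at $x$ has error $O(J(z)+Mw^2)$, as required.

If case 1 fails, then $w|\nabla F|\lesssim1+Mw^2$ throughout $\mathcal B$.

*2. Case 1 fails and $Mw^2\ge1$.* The constant $P=\varphi(a)$ has error $O(Mw^2)$, and $Mw^2\le(Mw^2)^p\le M^pw^r$.

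*3. Case 1 fails and $Mw^2<1$.* Now $w|\nabla F|\lesssim1$ on $\mathcal B$. Write $F(x+z)=a+u\cdot z+E$, with $|E|\lesssim Mw^2$. By (4),
$$\begin{aligned}\varphi(F(x+z))&=\varphi(a+u\cdot z)+\varphi'(a)E+O\big(Mw^2(Mw)^\alpha\big)\\&=\varphi(a+u\cdot z)+\tfrac12\varphi'(a)\,z^\top Hz+O(M^pw^r).\end{aligned}$$
A bounded shift of its argument changes $\kappa$ by a bounded factor. Replacing $\varphi(a+u\cdot z)$ by its cubic Taylor polynomial therefore costs $O(\kappa(a)(u\cdot z)^4)$.

On the segment from $x$ to $x+z$,
$$\kappa(a)\lesssim\kappa(F),\qquad(\partial_zF)^2\lesssim1\wedge w^2|\nabla F|^2,\qquad|u\cdot z-\partial_zF|\lesssim Mw^2 .$$
Hence $\kappa(a)(u\cdot z)^4\lesssim J(z)+(Mw^2)^4\le J(z)+M^pw^r$. ∎

### D.2 Proof of Lemma 2

Adding the defining inequalities for $s\in\partial(x)$ and $s'\in\partial(x')$ gives
$$(s-s')\cdot(x-x')\ge-2|x-x'|^2-2\delta. \tag{14}$$
Let $\bar s(x)$ be the centroid of the compact convex set $\partial(x)$, taken within its affine hull. Minkowski's centroid inequality states that
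$$s\in\partial(x)\ \Longrightarrow\ \bar s(x)-\big(s-\bar s(x)\big)/d\in\partial(x). \tag{15}$$

*Coarse groups.* Put $m(x)=3x+\bar s(x)\in[-1,4]^d$. Split this box into $O(1+\delta^{-d/2})$ cubes of diameter at most $\sqrt\delta$. Group the points of $A$ by the cube that contains $m(x)$.

For $x,x'$ in one group $U$, (14) gives
$$|x-x'|^2-2\delta\le\big(m(x)-m(x')\big)\cdot(x-x')\le\sqrt\delta\,|x-x'| .$$
Hence $|x-x'|\le2\sqrt\delta$ and $|\bar s(x)-\bar s(x')|\le7\sqrt\delta$.

Now use (14) with $s'=\bar s(x')$. For every $s\in\partial(x)$,
$$(s-\bar s(x))\cdot(x-x')\ge-10\delta-14\delta=-24\delta .$$
Applying this to the reflected point in (15) bounds the same expression above by $24d\delta$.

Let $V$ be the convex hull of $U-U$. It follows that $|(s-\bar s(x))\cdot z|\le48d\delta$ for all $z\in V$. Consequently, for $x,x'\in U$, $s\in\partial(x)$ and $s'\in\partial(x')$,
$$|(s-s')\cdot z|\le96d\delta+14\delta\le110\,d\delta\qquad(z\in V). \tag{16}$$

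*Refinement.* The set $V$ is the unit ball of a norm on its linear span, and $U$ lies in a translate of $V$. By the volumetric covering bound, $U$ splits into $O(\eta^{-d})$ cells within which $x-x'\in\frac{\eta}{110d}V$.

On each such cell, (16) gives $|(s-s')\cdot(x-x')|\le\eta\delta$. Also $|x-x'|\le\eta\sqrt\delta\le\sqrt{\eta\delta}$. ∎

### D.3 Estimating the correction

Let $\bar\Gamma_b=b\,\mathbb E\,\Gamma_{w_b}(F/b)$.

**Lemma 6.** *In a phase with $\tau\ge1/T$, with probability at least $1-T^{-2}$, we have $|\hat\Gamma_b-\bar\Gamma_b|\lesssim L\tau$ on $A_0$ for all levels $b$.*

**Proof.** Assume $r>2$, since otherwise both functions vanish, and write $w=w_b$. The point $X$ is uniform and independent of the snapshot, so $\mathbb EZ(x)=\bar\Gamma_b(x)$.

For $h\le1$, the function $S_h$ has integral $1$ over a period and is $O(h^{-d})$. Also $(1-\cos t)^2\lesssim|t|^p$. Minkowski's integral inequality and (2) give
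$$\big(\mathbb EZ(x)^2\big)^{1/2}\lesssim b^{1-p/2}w^{-d/2}\int_0^\infty|\hat\kappa(\xi)|\,\xi^{(d+p)/2-2}\,d\xi\lesssim\big(b^{1-\alpha}w^{-d}\big)^{1/2}.$$
The integral converges because $d+p>2$. Moreover,
$$|Z(x)|\lesssim bw^{-d}\int_w^\infty|\hat\kappa(\xi)|\,\xi^{d-2}\,d\xi\lesssim Lbw^{-d}.$$
Bernstein's inequality and a union bound give an error of $O(\tau+Lb^\alpha\tau^2)=O(L\tau)$. ∎

### D.4 Proof of Theorem 3

A completed phase makes at least $\tau^{-2}$ queries. So $O(L)$ phases are started, and each has $\tau\ge1/T$. In particular, $\ln(2/w_b)\lesssim L$ for every level.

We show by induction that, outside an event of probability $O(L/T^2)$, every phase starts with
$$|\hat G_b-G_b|\le2\epsilon\ \text{ on }A,\quad\text{for all powers of two }b\ge b_-. \tag{17}$$
This holds in the first phase, since $0\le G_b\le\mathbb E|F|\le1$.

*The partitions exist.* Assume (17) and the event of Lemma 6, and fix a level $b$. Let $Q$ be the random function given by Lemma 1 for $F/b$ and $w=w_b$. Put
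$$Q_b=b\,\mathbb EQ,\qquad s_b=b\,\mathbb E\nabla Q .$$
By (2), the corresponding $\Lambda$ satisfies
$$b\,\mathbb E\Lambda\lesssim Lb^{-\alpha}w_b^{r-2}=L\tau/w_b^2=\Lambda_b/L .$$
For large $T$, part (b) therefore gives
$$|s_b(x)|\le\Lambda_b,\qquad Q_b(x')\ge Q_b(x)+s_b(x)\cdot(x'-x)-\Lambda_b|x'-x|^2 .$$
Part (a), Lemma 6 and (17) give, on $A$,
$$|\Lambda_bq-Q_b|\le2\epsilon+O(L\tau)\le4\epsilon=\Lambda_b\delta/2 .$$
Together these show that $s_b(x)/\Lambda_b\in\partial(x)$ for every $x\in A$, so Lemma 2 applies.

Since $\eta\delta=w_b^2$, it produces $O(L^{2d}w_b^{-d})$ cells of diameter at most $w_b$. Within each cell,
$$\big|(s_b(x')-s_b(x))\cdot(x'-x)\big|\le\Lambda_bw_b^2=L^2\tau .$$

*The estimates improve.* Fix a cell $U$, a point $x\in U$ and $\varphi\in\{\rho,\lambda,\omega\}$. Apply part (c) to $F/b$, multiply by $b$ and take expectations. The mean of the random polynomial, restricted to $U$, lies in $\mathcal P|_U$. By the last display, it is within $O(L^2\tau)$ of $\mathbb E\varphi_b(F)$ on $U$. This is (6).

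Step 3 uses fresh samples, so Lemma 4 applies conditionally on the past. With conditional probability at least $1-T^{-2}$, both $\hat f$ and the new $\hat G_b$ have errors $O(L^3\tau)=O(\epsilon/L)$. These are at most $\epsilon$ for large $T$.

The level $b_-$ is the smallest power of two with $b^\alpha\ge\tau^{r/\nu-1}$. Since $r\le\nu$, it does not decrease from one phase to the next. This proves (17) for the next phase.

*The regret.* On the event just constructed, $|\hat f-f|\le\epsilon$ on $A$ in every completed phase. The best point of $A_0$ is therefore never eliminated. Every point that survives the phase is $(4\epsilon+1/T)$-optimal.

By Lemma 4 and (7), a phase makes at most $L^C\epsilon^{-1/\beta(r)}$ queries, including those of Step 1. The last completed phase thus has $\epsilon=\tilde O(T^{-\beta(r)})$. Taking $r=\mu\wedge(2+\alpha)$ proves the simple regret bound.

For $r=\mu\wedge2$, Step 1 makes no queries, so every query lies in the current set $A$. Hence
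$$R_T\le1+\sum_{\epsilon}8\epsilon\,\min\big\{T,\ L^C\epsilon^{-1/\beta(r)}\big\}=\tilde O\big(T^{1-\beta(r)}\big).$$
Since $|f|\le1$, the exceptional event adds only $O(L/T^2)$ to the expected simple regret and $O(L/T)$ to the expected cumulative regret. ∎
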